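\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Res}{Res}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}

\title{Existence and least order of recursion formulas\\
for the stochastic complexity of clustering models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which clustering models have a recursion
formula, in the number of clusters, for their Normalized Maximum
Likelihood (NML) normalizing constant. A three-term formula is known
when only the clustering vector is encoded. We show that a formula
with polynomial coefficients exists if and only if $F(z)$ and $zF'(z)$
are algebraically dependent, where $F$ is the generating function of
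one cluster. We find its least order exactly and list all models with
a three-term formula. Gaussian clusters of known covariance have a
formula exactly when the dimension is even. Categorical data with two
or more attributes have none. For such data, even a recursion designed
for a single sample size $n$ needs $\Omega(n/\log n)$ coefficients,
whereas $n+1$ coefficients suffice for an arbitrary sequence.

\medskip
\noindent\textbf{Keywords:} normalized maximum likelihood, stochastic
complexity, MDL clustering, recursion formula, naive Bayes model,
partial Bell polynomials.
\end{abstract}

\section{Introduction}

The Minimum Description Length (MDL) principle compares statistical
models by the code lengths that they assign to the data. The NML code
has the smallest worst-case regret for a model class, and its length
is called the stochastic complexity~\cite{Rissanen}. Evaluating it
requires a normalizing constant, which is a sum over all data sets of
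size $n$. In MDL clustering~\cite{KMBRT} this constant is needed for
every candidate number $m$ of clusters.

Nicorici {\it et al.}~\cite{NYA} considered the code for the
clustering vector alone. They found a three-term recursion in $m$,
which gives all the constants in linear time. Kontkanen and
Myllym\"aki~\cite{KM} gave a similar recursion for the multinomial
model. When the data are encoded together with the clustering vector,
the constants have instead been computed by convolutions, both for
categorical data~\cite{KMBRT,MM07} and for Gaussian data~\cite{HY}.
It is natural to ask which clustering models have a recursion like
that of~\cite{NYA}, and how short the recursion can be.

We answer both questions for every model in which a clustering is
weighted by a product over its clusters and singleton clusters are
allowed. A recursion exists exactly when the generating function $F$
of one cluster and $zF'$ satisfy a polynomial equation. Its least
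order is then a count of zeros and poles on the curve defined by this
equation. For the categorical model of~\cite{KMBRT} we prove more than
nonexistence. At each single sample size, its constants need as many
coefficients in a recursion as an arbitrary sequence does, up to a
logarithmic factor.

The closest earlier work gives sufficient conditions. Recursions for
integrals of powers are a standard subject in the theory of holonomic
functions, and our existence proof uses a dimension count of the kind
found in Lipshitz~\cite{Lipshitz}. Loeser and Sabbah~\cite{LS} showed
that the rank of the resulting system of recursions is an Euler
characteristic, and our formula for the order has this form. Bostan
{\it et al.}~\cite{BDS} bound the order and compute the shortest
telescoping relation in a setting which covers our curves of genus
zero. Such a relation holds for all contours of integration, so one
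particular integral might satisfy a shorter recursion. We prove that
this does not happen here and that the algebraic condition is
necessary, even if the coefficients may depend on $n$ in an arbitrary
way. The condition resembles that of Harris and Sibuya~\cite{HS} for
a function and its reciprocal to be both holonomic. Earlier negative
results concern recursions in the sample size for the multinomial
constant~\cite{MM08} and particular arrays such as the Stirling
numbers (see~\cite{CKS}). We know of no earlier lower bound on
recursions for NML constants at a single sample size.

Section 2 defines the models and the recursions. Section 3 derives the
necessary condition from the generating function, and section 4 proves
that it is sufficient and finds the least order. Section 5 lists the
three-term formulas and treats specific models. The lower bound for
categorical data is proved in section 6, and section 7 concludes.

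\section{MDL clustering}

Suppose that $n$ samples are divided into $m$ nonempty clusters, each
having its own parameters. Let $R_h$ be the NML normalizing constant
for the data in one cluster of size $h$. The normalizing constant for
the data together with the cluster labels is
\begin{equation}\label{eq:C}
C_n^*(m)=\sum_{\substack{h_1+\dots+h_m=n\\h_1,\dots,h_m\ge1}}
\frac{n!}{h_1!\cdots h_m!}\prod_{i=1}^m
\left(\frac{h_i}{n}\right)^{h_i}R_{h_i},
\end{equation}
and for unlabelled clusters it is $C_n(m)=C_n^*(m)/m!$. The case
$R_h=1$ is that of~\cite{NYA}, where it is shown that
\begin{equation}\label{eq:NYA}
(n-m)C_n^*(m)=2m\,C_n^*(m+1)+m\,C_n^*(m+2).
\end{equation}

More generally, give a cluster of size $h$ an arbitrary complex weight
$w_h$, with $w_1\neq0$. Define the formal power series $F$ and the
numbers $a_n(m)$ by
\begin{equation}\label{eq:F}
F(z)=\sum_{h\ge1}f_hz^h,\qquad f_h=\frac{w_h}{h!},\qquad
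a_n(m)=[z^n]F(z)^m.
\end{equation}
Thus $n!\,a_n(m)/m!$ is the partial Bell polynomial in the weights.
For $w_h=h^hR_h$ one has $a_n(m)=\frac{n^n}{n!}C_n^*(m)$. We call
$a_n(1),\dots,a_n(n)$ the \emph{row} $n$.

We say that row $n$ has a \emph{recursion of type $(r,d)$} if there
are complex polynomials $c_0,\dots,c_r$ of degree at most $d$, not all
zero, such that
\begin{equation}\label{eq:rec}
\sum_{j=0}^r c_j(m)\,a_n(m+j)=0
\end{equation}
for $1\le m\le n-r$. These polynomials have $(r+1)(d+1)$ coefficients,
which may depend on $n$ in any way. A \emph{recursion formula of order
$r$} is an identity~(\ref{eq:rec}), valid for all $n,m\ge1$, in which
the $c_j=c_j(n,m)$ are polynomials in both variables, not all zero.
For instance, (\ref{eq:NYA}) has order two.

Multiplying $F$ by a nonzero constant changes neither $r$ nor $d$, so
from now on we normalize $F$ to have $f_1=1$. Passing between $a_n(m)$
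and $a_n(m)/m!$ preserves $r$ and raises $d$ by at most $r$. The
results on the order therefore apply equally to $C_n^*(m)$ and
$C_n(m)$.

\section{Generating function}

We take $u=F(z)$ as the variable, so that $z=u+O(u^2)$ is a power
series in $u$. Put
\[
\delta=u\frac{d}{du},\qquad
\gamma=\frac{\delta z}{z}=\frac{F(z)}{zF'(z)}=1+O(u).
\]
Changing the variable in a formal residue gives the Lagrange inversion
formula
\begin{equation}\label{eq:Lagrange}
a_n(m)=\Res\,u^mz^{-n}\frac{dz}{z}=[u^{-m}]\,\gamma z^{-n}.
\end{equation}
Let $\nu$ be an indeterminate and $\KK=\CC(\nu)$. Set
$y=u^{-\nu}\exp(-\nu\log(z/u))$, where $u^{-\nu}$ is a symbol with
$\delta u^{-\nu}=-\nu u^{-\nu}$. By~(\ref{eq:Lagrange}) one has
\begin{equation}\label{eq:A}
\gamma y=\sum_{i\ge0}A_i(\nu)u^{i-\nu},\qquad a_n(m)=A_{n-m}(n),
\end{equation}
where the $A_i$ are polynomials and $A_i=0$ for $i<0$. Since
$\delta y=-\nu\gamma y$, the operator
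\[
\nabla=\delta-\nu\gamma
\]
on the field of Laurent series $\KK((u))$ satisfies
$\delta(gy)=(\nabla g)y$. For every polynomial $c$ and integer $j$ one
also has
\begin{equation}\label{eq:commute}
u^jc(\nabla)g=c(\nabla-j)(u^jg),\qquad
\nu u^j\gamma=(j-\nabla)u^j.
\end{equation}

We claim that for each $r$ the following conditions are equivalent.
\begin{enumerate}
\item[(a)] There is a recursion formula of order $r$.
\item[(b)] For some $d$, infinitely many rows have a recursion of type
$(r,d)$.
\item[(c)] The elements $1,u,\dots,u^r$ are linearly dependent over
the polynomial ring $\KK[\nabla]$.
\end{enumerate}

Linear dependence over a commutative domain is unchanged when each
element is multiplied by a nonzero scalar. By the second identity
in~(\ref{eq:commute}), condition (c) therefore says that
\begin{equation}\label{eq:operator}
\sum_{j=0}^r c_j(\nu,-\nabla)(u^j\gamma)=0
\end{equation}
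for some $c_j\in\CC[\nu,m]$, not all zero. Multiplying by $y$ and
taking the coefficient of $u^{i-\nu}$ shows that~(\ref{eq:operator})
is equivalent to
\begin{equation}\label{eq:Arec}
\sum_{j=0}^r c_j(\nu,\nu-i)A_{i-j}(\nu)=0\qquad\text{for all }i\ge0.
\end{equation}
Setting $\nu=n$ and $i=n-m$ shows that (c) implies (a). Also, (a)
implies (b), because a nonzero polynomial $c_j(n,m)$ vanishes
identically in $m$ for only finitely many $n$.

Now assume (b). After multiplication by $\prod_{i=0}^{r-1}(m-n+i)$,
the recursion for row $n$ has degree at most $d+r$ and holds for all
$1\le m\le n$. Consider the matrix with entries
$(\nu-i)^lA_{i-j}(\nu)$, whose rows are indexed by $i\ge0$ and whose
columns are indexed by the pairs $(j,l)$ with $0\le j\le r$ and
$0\le l\le d+r$. For infinitely many $n$, its first $n$ rows have a
common nonzero null vector at $\nu=n$. Each maximal minor is thus a
polynomial with infinitely many roots, and it is zero. The columns are
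dependent over $\KK$, which gives~(\ref{eq:Arec}) and proves the
claim.

Let $N$ be the largest total degree of the $c_j$
in~(\ref{eq:operator}), and let $\bar c_j$ be the homogeneous part of
$c_j$ of degree $N$. For $g\in\CC((u))$, the series $(-\nabla)^lg$ is
a polynomial in $\nu$ with leading term $\nu^l\gamma^lg$. Taking the
coefficient of $\nu^N$ in~(\ref{eq:operator}) and dividing by $\gamma$
yields
\begin{equation}\label{eq:curve}
\sum_{j=0}^r\bar c_j(1,\gamma)\,u^j=0.
\end{equation}
This is a nontrivial polynomial relation between $u$ and $\gamma$.
Hence each of (a), (b) and (c) forces $F$ and $zF'$ to be
algebraically dependent over $\CC$.

\section{Recursion formula}

Assume now that $F$ and $zF'$ are algebraically dependent. Then
$E=\CC(F,zF')=\CC(u,\gamma)$ has finite degree $D$ over $\CC(u)$, and
it is the field of meromorphic functions on a compact Riemann surface
$X$. On $X$ consider the differentials
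\[
\eta=\frac{du}{u},\qquad \omega=\gamma\eta=\frac{dz}{z}.
\]
The differential $\omega$ is meromorphic on $X$, although $z$ need not
be. Define
\begin{equation}\label{eq:rho}
\begin{split}
\rho={}&\#\{\text{zeros of $\omega$, counted with multiplicity}\}\\
&+\#\{\text{distinct zeros and poles of $u$ that are not poles of
$\omega$}\}.
\end{split}
\end{equation}
We shall show that $\rho$ is the least $r$ for which (c) holds.

We first describe $\nabla$ near a point $P\in X$ with local parameter
$t$. The $\KK$-linear combinations of elements of $E$ expand in
$\KK((t))$, and on them $\nabla g=(dg-\nu g\omega)/\eta$. Put
$\alpha_P=\ord_P\omega$ and $\beta_P=\ord_P\eta$. One has
$\beta_P\ge-1$, with equality exactly at the zeros and poles of $u$.
Define nonnegative integers $s_P$ and $e_P$ in three cases:
\[
\begin{array}{llll}
\text{(I)}&\alpha_P<0:&s_P=\beta_P-\alpha_P,&e_P=s_P;\\
\text{(II)}&\alpha_P\ge0,\ \beta_P\ge0:&s_P=\beta_P,&e_P=s_P+1;\\
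\text{(III)}&\alpha_P\ge0,\ \beta_P=-1:&s_P=0,&e_P=0.
\end{array}
\]
All nonzero differentials on $X$ have the same degree, so
$\sum\alpha_P=\sum\beta_P$. It follows that
\begin{equation}\label{eq:sum}
\sum_Ps_P=\sum_P\beta_P-\sum_{\alpha_P<0}\alpha_P
+\#\{P\text{ in case (III)}\}=\rho.
\end{equation}
In each case the expression for $\nabla$ gives, for $g\ne0$,
\begin{equation}\label{eq:drop}
\ord_P\nabla^lg\ge\ord_Pg-le_P.
\end{equation}
In case (I) this is an equality. Indeed, if $\alpha_P\le-2$ then
$\nu g\omega$ has smaller order than $dg$. If $\alpha_P=-1$, the
leading coefficient of $dg-\nu g\omega$ is that of $g$ times
$\ord_Pg-\nu\Res_P\omega$, which is a nonzero element of $\KK$.

In case (II) write $e=e_P$, choose $t$ so that $u=u(P)\exp(t^e)$, and
put $\psi_P=\exp(-\nu\int_0^t\omega)\in1+t\KK[[t]]$. Then
\begin{equation}\label{eq:local}
\psi_P\nabla^lg=\delta^l(\psi_Pg),\qquad
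\delta t^i=\frac{i}{e}\,t^{i-e}.
\end{equation}
Thus~(\ref{eq:drop}) is an equality whenever $e$ does not divide
$\ord_Pg$. Moreover, if $g$ is regular at $P$, every negative exponent
in $\psi_P\nabla^lg$ is greater than $-le$ and is not divisible by
$e$. There are $ls_P$ such exponents. In cases (I) and (III) we put
$\psi_P=1$.

To bound the order from above, let $V$ be the $\KK$-span of the
elements $\nabla^lu^j$ with $0\le l\le L$ and $0\le j\le\rho$. Map
$g\in V$ to the collection of the polar parts of $\psi_Pg$ at all
points $P$. By the preceding description, the polar part at $P$
involves a fixed set of at most
\[
Ls_P+\rho\max(0,-\ord_Pu)
\]
exponents. The image therefore has dimension at most $\rho L+\rho D$.
An element of the kernel becomes a polynomial in $\nu$ over $E$ after
its denominator in $\CC[\nu]$ is cleared. The coefficients of this
polynomial have no poles on $X$ and are constant, so the kernel is
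contained in $\KK$. Hence
\begin{equation}\label{eq:upper}
\dim V\le\rho L+\rho D+1<(\rho+1)(L+1)
\end{equation}
for large $L$, and (c) holds with $r=\rho$. This part of the argument
also applies to any finite extension of $E$ inside $\CC((u))$, with
$\rho$ computed on the corresponding surface.

To bound the order from below, let $\mathcal M$ be the
$\KK[\nabla]$-module generated by all $u^j$, $j\in\mathbb Z$.
By~(\ref{eq:commute}) it is closed under multiplication by $u$ and
$u^{-1}$. Let $r$ be the least integer for which (c) holds. In a
relation between $1,\dots,u^r$ the first and last coefficients are
nonzero, since otherwise~(\ref{eq:commute}) would give a shorter
relation. Multiplying the relation by all powers of $u$ shows that
$1,\dots,u^{r-1}$ span $\KK(\nabla)\otimes_{\KK[\nabla]}\mathcal M$.
It is therefore enough to find $\rho$ elements of $\mathcal M$ that
are independent over $\KK[\nabla]$.

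Let $\mathcal A\subset E$ be the ring of functions whose poles lie
among the zeros and poles of $u$. It is the integral closure of
$\CC[u,u^{-1}]$ in $E$, and so has a basis of $D$ elements over
$\CC[u,u^{-1}]$. Express $\nabla^l1$, $0\le l<D$, in this basis. The
resulting matrix has entries in $\CC(u)[\nu]$. The coefficient of
$\nu^{D(D-1)/2}$ in its determinant is, up to sign, the determinant of
$1,\gamma,\dots,\gamma^{D-1}$ in the same basis. This is nonzero
because $E=\CC(u,\gamma)$. Clearing denominators and applying Cramer's
rule gives a nonzero $\Delta\in\CC[u,\nu]$ such that
\begin{equation}\label{eq:ideal}
\Delta\mathcal A\subset\mathcal M.
\end{equation}

The inclusion $E\subset\CC((u))$ defines a point $P_0\in X$ at which
$u$ has a simple zero and $\gamma=1$. There
$\alpha_{P_0}=\beta_{P_0}=-1$, so $P_0$ is outside the finite set
$S=\{P:s_P>0\}$. By the Riemann--Roch theorem, there are functions
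with poles only at $P_0$ and with any prescribed nonnegative orders at
the points of $S$. They belong to $\mathcal A$.
By~(\ref{eq:ideal}), $\mathcal M$ contains elements with any
prescribed sufficiently large orders on $S$. Fix a large integer $G$.
For $P\in S$ and $1\le i\le s_P$ choose $g_{P,i}\in\mathcal M$ with
\[
\ord_Pg_{P,i}=Ge_P+i,\qquad
\ord_Qg_{P,i}>(G+1)e_Q\quad\text{for }Q\in S\setminus\{P\}.
\]
By~(\ref{eq:sum}) there are $\rho$ of these elements.

Suppose that $\sum c_{P,i}(\nabla)g_{P,i}=0$ is a nontrivial relation,
and let $L$ be the largest degree of the $c_{P,i}$. Choose $P$ for
which this degree occurs, and the least $i$ with $\deg c_{P,i}=L$.
Equality holds in~(\ref{eq:drop}) for $g_{P,i}$ at $P$, because in
case (II) one has $1\le i<e_P$. Thus
\[
\ord_P\nabla^Lg_{P,i}=(G-L)e_P+i.
\]
The terms $\nabla^Lg_{P,i'}$ with $i'>i$ have larger order at $P$. All
remaining terms of the relation have order greater than $(G-L+1)e_P$
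by~(\ref{eq:drop}), which is again larger because $i\le e_P$. The term
$\nabla^Lg_{P,i}$ cannot cancel, and this contradiction proves
$r\ge\rho$.

Together with section 3, this proves the main result.
\begin{quote}\itshape
A recursion formula exists if and only if $F$ and $zF'$ are
algebraically dependent over $\CC$, and its least order is then the
number $\rho$ in~(\ref{eq:rho}). If $r<\rho$, or if $F$ and $zF'$ are
algebraically independent and $r$ is arbitrary, then for each $d$ only
finitely many rows have a recursion of type $(r,d)$.
\end{quote}

When a formula exists, the whole row $n$ can be computed in $O(n)$
arithmetic operations. To see this, take~(\ref{eq:Arec}) of least
order, so that $c_0\ne0$, and let $N$ be the total degree of $c_0$.
There is an $i_0$ such that $c_0(\nu,\nu-i)$ is a nonzero polynomial
for all $i>i_0$. Hence
\begin{equation}\label{eq:compute}
A_i(\nu)=-\frac{1}{c_0(\nu,\nu-i)}
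\sum_{j=1}^{\rho}c_j(\nu,\nu-i)A_{i-j}(\nu),\qquad i>i_0.
\end{equation}
Store $A_0,\dots,A_{i_0}$ and run~(\ref{eq:compute}) at
$\nu=n+\varepsilon$ with truncated power series in $\varepsilon$. For
large $n$ at most $N$ of the divisors vanish at $\varepsilon=0$, each
to order at most $N$. It is thus enough to start with $N^2+1$ terms.

Equation~(\ref{eq:compute}) also shows that all the numbers
$f_n=A_{n-1}(n)$ lie in one finitely generated extension of
$\mathbb Q$. We use this fact in the next section.

\section{Recursion formulas for specific models}

We first find all models which, like~(\ref{eq:NYA}), have a formula
with at most three terms. Let $\mathcal D$ be the divisor consisting
of the poles of $\omega$, with multiplicity, and the remaining zeros
and poles of $u$, each taken once. If $X$ has genus $g$, then
(\ref{eq:rho}) reads
\begin{equation}\label{eq:genus}
\rho=2g-2+\deg\mathcal D.
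\end{equation}
For $g\ge1$ the function $u$ has degree at least two. Its zero at
$P_0$ is simple, so it has another zero as well as a pole, and
$\rho\ge3$. Therefore $\rho\le2$ forces $X$ to be the sphere and
$\deg(\mathcal D-P_0)\le3$.

Choose a coordinate $t$ on the sphere with $t=u+O(u^2)$ at $P_0$, and
with its pole at a point of largest multiplicity in $\mathcal D-P_0$.
If this multiplicity is one, two or three, then $\mathcal D$ has at
most two, one or no further points, respectively, all of them simple.
The function $u$ is determined by its zeros and poles, and $z$ is
found by integrating the partial fractions of $\omega$. The three
cases give
\begin{align}
F&=t(1+at)^i(1+bt)^j,& z&=t(1+at)^{\xi}(1+bt)^{\zeta},\label{eq:f1}\\
F&=t(1+at)^i,& z&=t(1+at)^{\xi}e^{bt},\label{eq:f2}\\
F&=t,& z&=te^{at+bt^2},\label{eq:f3}
\end{align}
where $i,j\in\mathbb Z$ and $a,b,\xi,\zeta\in\CC$. Conversely, each
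of these families has $\deg\mathcal D\le4$ on the $t$-sphere, and
(\ref{eq:upper}) applied to $\CC(t)$ gives a formula of order two.
\begin{quote}\itshape
A model has a recursion formula with at most three consecutive terms
if and only if its generating function has one of the parametric forms
(\ref{eq:f1})--(\ref{eq:f3}).
\end{quote}

We now compute $\rho$ for the usual clustering models. Let $T=ze^T$ be
the tree function and $B=1/(1-T)=\sum_{h\ge0}h^hz^h/h!$. Then
\begin{equation}\label{eq:omega}
\frac{dz}{z}=\frac{(1-T)\,dT}{T}=\frac{dB}{B^2(B-1)}.
\end{equation}

For one categorical attribute with $k$ values, $R_h$ is the
multinomial normalizing constant $M_h(k)$, which satisfies~\cite{KM}
\begin{equation}\label{eq:mult}
B^k=\sum_{h\ge0}\frac{h^h}{h!}M_h(k)z^h.
\end{equation}
Here $F=(B^k-1)/k$ and $zF'=B^{k+1}(B-1)$, so $E=\CC(B^k,B(B-1))$. The
field $\CC(B(B-1))$ has index two in $\CC(B)$ and is fixed by
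$B\mapsto1-B$, while $B^k$ is not fixed. Thus $E=\CC(B)$. The
differential $\omega$ has one simple zero, at infinity. The second
term of~(\ref{eq:rho}) counts infinity and the $k$th roots of unity
other than $1$. Hence $\rho=k+1$. The case $k=1$ is the clustering
vector alone, so the order of~(\ref{eq:NYA}) is the least possible.

For Gaussian clusters in dimension $q$ with known covariance, restrict
each sample mean to a fixed region of finite volume. Then $R_h$ is a
constant times $h^{q/2}$, and the normalized weights are
$w_h=h^{h+q/2}$. If $q$ is odd, the field generated by the $f_h$
contains the square root of every prime. It is not contained in a
finitely generated extension of $\mathbb Q$, so there is no formula.
(Gerhold~\cite{Gerhold} used square roots of primes in this way for
the sequence $\sqrt n$.)

If $q=2l\ge2$, then $F=F_l$, where $F_1=T/(1-T)^3$ and
$F_{l+1}=\frac{T}{1-T}\,dF_l/dT$. By induction
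\[
F_l=\frac{T\,Q_l(T)}{(1-T)^{2l+1}},
\]
where $Q_l$ has degree $l-1$ and distinct negative roots. Indeed,
differentiation gives $\deg Q_{l+1}\le l$. Also $F_l$ vanishes at $0$,
at the roots of $Q_l$ and at $-\infty$, so Rolle's theorem gives $l$
negative roots of $Q_{l+1}$. The only pole of $F_l$ is $T=1$, so this
point is totally ramified over $E$. The degree $[\CC(T):E]$ then
divides the pole orders $2l+1$ and $2l+3$ of $F$ and $zF'$, and hence
$E=\CC(T)$. By~(\ref{eq:omega}), $\omega$ has one zero, and its poles
are $0$ and $\infty$. The second term of~(\ref{eq:rho}) counts $T=1$
and the roots of $Q_l$. Therefore $\rho=q/2+1$.

Finally, consider the weights $w_h=\prod_{i=1}^{h-1}(i-\sigma)$ with
$\sigma<1$. They arise from symmetric Dirichlet mixtures for
$\sigma<0$ and from Ewens--Pitman partitions for $\sigma\ge0$. Here
$F=(1-(1-z)^\sigma)/\sigma$, or $F=-\log(1-z)$ if $\sigma=0$. Since
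$zF'=(1-\sigma F)z/(1-z)$, one has $\CC(F,zF')=\CC(z,F)$. A formula
thus exists exactly when $F$ is algebraic, that is, when $\sigma$ is
rational and nonzero. For $\sigma=\pm a/b$ with coprime positive
integers $a,b$, one has $E=\CC(t)$, where $z=1-t^b$ and
$\sigma u=1-t^{\pm a}$. The differential $\omega$ has order $b-1$ at
$0$, no other zeros, and poles at infinity and at the $b$th roots of
unity. The second term of~(\ref{eq:rho}) counts $a-1$ zeros of $u$,
and also the pole $t=0$ when $\sigma<0$. The resulting orders are
listed in Table~\ref{tab:orders}.

\begin{table}[htb]
\centering
\begin{tabular}{ll}
\hline
Model & Least order\\
\hline
Clustering vector alone & $2$\\
One categorical attribute with $k$ values & $k+1$\\
Two or more categorical attributes (section 6) & no formula\\
Gaussian, known covariance, even dimension $q\ge2$ & $q/2+1$\\
Gaussian, known covariance, odd dimension & no formula\\
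Dirichlet mixture, $\sigma=-a/b$ & $a+b-1$\\
Ewens--Pitman, $\sigma=a/b$ & $a+b-2$\\
Dirichlet or Ewens--Pitman, $\sigma$ zero or irrational & no formula\\
\hline
\end{tabular}
\caption{The least order of a recursion formula in the number of
clusters.}
\label{tab:orders}
\end{table}

\section{NML model for categorical data}

In the naive Bayes model of Kontkanen {\it et al.}~\cite{KMBRT}, a
sample has $q$ attributes which are independent within each cluster.
If they take $k_1,\dots,k_q\ge2$ values, then $R_h=\prod_sM_h(k_s)$
and, after normalization,
\begin{equation}\label{eq:NB}
f_h=\frac{h^h}{h!}\prod_{s=1}^q\frac{M_h(k_s)}{k_s}.
\end{equation}
Let $k=\max_sk_s$. In this section we prove the following bound.
\begin{quote}\itshape
If $q\ge2$, $n\ge r+2$, and row $n$ has a recursion of type $(r,d)$,
then
\begin{equation}\label{eq:bound}
(r+1)(d+1)>\frac{n}{6k}\cdot\frac{\log(r+2)}{\log n}.
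\end{equation}
\end{quote}
The idea is that the power of a prime $p$ in the denominator of
$a_n(m)$ jumps each time $n-m$ reaches a multiple of $p-1$. A
recursion with few coefficients cannot produce so many jumps.

Suppose that~(\ref{eq:bound}) fails, and put
$\ell=\log n/\log(r+2)\ge1$. By Bertrand's postulate there is a prime
$p$ with $\frac32k(r+1)\ell<p\le3k(r+1)\ell$. Then $p>r+2$, so
$L=\lfloor\log_pn\rfloor\le\ell$. With $\lambda=(q-1)(p-1)$ one has
\begin{equation}\label{eq:prime}
p>k,\qquad (d+2)p\le n,\qquad \lambda\ge p-1>2L(r+1).
\end{equation}
In particular $L\ge1$ and $r<p-1$. Let $v$ be the $p$-adic valuation
and put $\phi(h)=-v(f_h)$. We shall use Legendre's formula, which says
that $h-(p-1)v(h!)$ is the sum of the digits of $h$ in base $p$.

Substituting $z=Te^{-T}$ in the residue which gives the coefficient of
$z^h$ in~(\ref{eq:mult}) yields
\begin{equation}\label{eq:M}
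M_h(k_s)=\frac{h!}{h^h}\sum_{i=0}^h
\binom{h-i+k_s-2}{k_s-2}\frac{h^i}{i!}.
\end{equation}
If $p\nmid h$, this shows that $v(M_h(k_s))\ge0$. If $p\mid h$, the
term $i=0$ of the sum is $1$ modulo $p$, and the other terms have
valuation at least $i-v(i!)\ge1$. Thus one has
\begin{equation}\label{eq:phi}
\phi(h)\le v(h!)\quad\text{if }p\nmid h,\qquad
\phi(h)=(q-1)\bigl(h\,v(h)-v(h!)\bigr)\quad\text{if }p\mid h.
\end{equation}
In particular $\phi(p)=\lambda$. Since $\phi(1)=0$, one also has
\begin{equation}\label{eq:gain}
\phi(p^e)-p\,\phi(p^{e-1})=(q-1)(p^e-1),\qquad e\ge1.
\end{equation}

For a multiset $H$ of integers $h\ge2$, call $\sum_{h\in H}(h-1)$ its
\emph{excess} and $\sum_{h\in H}\phi(h)$ its \emph{value}. Put
$b_x=a_n(n-x)$ for $0\le x<n$. Grouping the terms of~(\ref{eq:F}) by
the sizes of the clusters that are not singletons gives
\begin{equation}\label{eq:b}
b_x=\sum_{H\text{ of excess }x}
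\binom{n-x}{|H|}\frac{|H|!}{\prod_h\mu_h!}\prod_{h\in H}f_h,
\end{equation}
where $\mu_h$ is the multiplicity of $h$ in $H$. Call $H$ \emph{pure}
if all its elements are powers of $p$. The excess of a pure multiset
is a multiple of $p-1$. Let $\Phi_j$ be the largest value of a pure
multiset of excess $j(p-1)$. Adding one element $p$ shows that
\begin{equation}\label{eq:Phi}
\Phi_j\ge\Phi_{j-1}+\lambda.
\end{equation}

A multiset which is not pure can be made pure as follows. Replace each
element $h=tp^e$ with $e\ge1$, $t\ge2$ and $p\nmid t$ by $t$ copies of
$p^e$, and each element $h$ prime to $p$ by $v(h!)$ copies of $p$.
Neither replacement lowers the value, by~(\ref{eq:phi}) and the
inequality $v((tp^e)!)\ge t\,v((p^e)!)$. Both strictly lower the
excess, the second one by Legendre's formula. Therefore every multiset
of excess $x$ has value at most $\Phi_{\lfloor x/(p-1)\rfloor}$, and
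\begin{equation}\label{eq:blower}
v(b_x)\ge-\Phi_{\lfloor x/(p-1)\rfloor}.
\end{equation}
Moreover, a multiset of excess $j(p-1)$ which is not pure has value at
most $\Phi_{j-1}\le\Phi_j-\lambda$.

Next suppose that a pure multiset contains $p$ copies of $p^e$ and a
further element $p^{e'}$ with $e'\le e$. Replace these by $p^{e+1}$
and $p$ copies of $p^{e'-1}$, discarding the latter if $e'=1$. The
excess is unchanged, and by~(\ref{eq:gain}) the value grows by
$(q-1)(p^{e+1}-p^{e'})\ge\lambda$. Call a pure multiset
\emph{reduced} if no such replacement is possible. Its smallest
element then occurs at most $p$ times, and every other element at most
$p-1$ times. If its largest element is $p^e$, it follows by induction
on $e$ that its excess lies between $p^e-1$ and $p(p^e-1)$. These
ranges are disjoint, so the excess determines the largest element.
Removing that element and repeating shows that the excess determines
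the reduced multiset. Hence exactly one multiset $H_j$ of excess
$j(p-1)$ has value $\Phi_j$, and all others have value at most
$\Phi_j-\lambda$.

Let $1\le j\le d+1$, $x=j(p-1)$ and $J=|H_j|$. Since $J\le j\le n-x$,
the integer multiplying $\prod f_h$ in the term $H_j$ of~(\ref{eq:b})
is positive. The elements of $H_j$ are at most $n$, so
$J\le(p-1)L+1$, and $v(J!)\le L$ by Legendre's formula. Also
$v\bigl(\binom{n-x}{J}\bigr)\le L$, because a prime power dividing
this binomial coefficient is at most $n-x$. The integer thus has
valuation at most $2L<\lambda$. The term $H_j$ therefore has strictly
smaller valuation than all other terms, and
\begin{equation}\label{eq:bupper}
v(b_{j(p-1)})\le-\Phi_j+2L,\qquad 1\le j\le d+1.
\end{equation}

We now turn to the recursion. The equations~(\ref{eq:rec}) form a
homogeneous linear system over $\mathbb Q$, so we may take
$c_0,\dots,c_r\in\mathbb Q[m]$. For a rational polynomial $c$ put
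$V(c)=\min_{m\in\mathbb Z}v(c(m))$, with $V(0)=\infty$, and scale the
recursion so that
\begin{equation}\label{eq:scale}
\min_{0\le i\le r}V(c_i)=0.
\end{equation}
If $\deg c\le d$, the minimum $V(c)$ is attained among any $d+1$
consecutive terms of an integer progression with difference $p-1$.
Indeed, Newton's interpolation formula writes $c(m_0+(p-1)\tau)$ as a
combination of the $\binom{\tau}{s}$, $0\le s\le d$, whose
coefficients are integer combinations of the values at
$\tau=0,\dots,d$. Every integer $m$ corresponds to a rational $\tau$
with $v(\tau)\ge0$, and then $v\bigl(\binom{\tau}{s}\bigr)\ge0$.

We show by induction on $i$ that
\begin{equation}\label{eq:induction}
V(c_i)\ge\lambda-2L(i+1),\qquad 0\le i\le r.
\end{equation}
Let $m=n-j(p-1)-i$ with $1\le j\le d+1$. By~(\ref{eq:prime}) one has
$1\le m\le n-r$, and~(\ref{eq:rec}) becomes
\[
c_i(m)\,b_{j(p-1)}=-\sum_{l<i}c_l(m)\,b_{j(p-1)+i-l}
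-\sum_{l>i}c_l(m)\,b_{j(p-1)+i-l}.
\]
Here $|i-l|<p-1$. By~(\ref{eq:blower}) and the induction hypothesis,
the terms of the first sum have valuation at least
$\lambda-2Li-\Phi_j$. By~(\ref{eq:blower}), (\ref{eq:scale})
and~(\ref{eq:Phi}), those of the second sum have valuation at least
$-\Phi_{j-1}\ge\lambda-\Phi_j$. Comparing with~(\ref{eq:bupper}) gives
$v(c_i(m))\ge\lambda-2L(i+1)$ at $d+1$ consecutive terms of a
progression with difference $p-1$. This proves~(\ref{eq:induction}).
By~(\ref{eq:prime}), every $V(c_i)$ is then positive. This
contradicts~(\ref{eq:scale}) and completes the proof
of~(\ref{eq:bound}).

Counting equations shows that any sequence of $n$ numbers has a
recursion of type $(r,d)$ as soon as $(r+1)(d+1)>n-r$. For fixed $k$,
the bound~(\ref{eq:bound}) is therefore sharp up to a factor
$O(\log n)$, and up to a constant when $r$ is at least a fixed power
of $n$. A recursion of type $(r,d)$ is also of type $(s,s)$ with
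$s=\max(r,d)$. Applying~(\ref{eq:bound}) to this type shows that
\emph{the least possible value of $\max(r,d)$ for row $n$ is
$\Theta(\sqrt n)$}.

Allowing empty clusters, as in~\cite{KMBRT}, does not give a short
recursion. Up to the factor $n!/n^n$, the normalizing constant is then
the polynomial
\[
[z^n](1+\kappa F)^m=\sum_ig_i\binom mi,\qquad
g_i=\kappa^ia_n(i),\quad\kappa=k_1\cdots k_q.
\]
Replacing $m$ by $m+1$ changes $g_i$ into $g_i+g_{i+1}$, and
multiplying by $m$ changes it into $i(g_{i-1}+g_i)$. A recursion of
order $r$ and degree $d$, valid for all $m\ge1$, thus gives a relation
between $g_{i-d},\dots,g_{i+r}$ whose coefficients are polynomials in
$i$ of degree at most $d$. These are not all zero, since by
interpolation a nontrivial recursion cannot hold for every polynomial
in $m$. Row $n$ then has a recursion of type $(r+d,d)$, and
$r+d=\Omega(\sqrt n)$. In particular, the multinomial recursion
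of~\cite{KM} has no analogue for two or more attributes.

Nor is there a formula which shifts both $n$ and $m$. Suppose that
$\sum_{i,j=0}^rc_{ij}(n,m)a_{n-i}(m+j)=0$ for all large $n$ and $m$,
with polynomials $c_{ij}$ not all zero. For large $m$ this holds for
every $n$, because all terms vanish when $n<m$. Hence
\[
F^{-m}\sum_{i,j}c_{ij}\Bigl(z\frac{d}{dz},m\Bigr)(z^iF^{m+j})=0.
\]
The left side is a polynomial in $m$, and so vanishes identically. As
in~(\ref{eq:curve}), its top coefficient gives a nontrivial algebraic
differential equation $\sum\bar c_{ij}(zF'/F,1)z^iF^j=0$. Sibuya and
Sperber~\cite{SS} proved that a power series with rational
coefficients which satisfies a nontrivial algebraic differential
equation has a positive $p$-adic radius of convergence for every
prime $p$. But~(\ref{eq:phi}) holds for every prime $p>k$ and gives
$\phi(p^e)/p^e\to\infty$, so this radius is zero for $F$.

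\section{Concluding remarks}

The three-term recursion for clustering vectors comes from the
equation $zF'=F(1+F)^2$. We have shown that an algebraic equation
between $F$ and $zF'$ is the only source of recursion formulas in the
number of clusters, and that it determines their least order. This
gives linear time methods for one categorical attribute and for
Gaussian clusters of known covariance in even dimension. With two or
more categorical attributes, every recursion for row $n$ needs
$\Omega(n/\log n)$ coefficients.

The last result is a bound on recursions and not on running time.
Given the weights, any row can be computed in $O(n\log^2n)$ arithmetic
operations by the power projection algorithm of Kinoshita and
Li~\cite{KL}. We do not know whether the logarithmic factor
in~(\ref{eq:bound}) can be removed for bounded $r$.

\end{document}
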